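# Switching Costs and the Gittins Ladder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banks and Sundaram proved that discounted bandit problems with switching costs have no optimal real-valued index. We allow an index to take values in any set, and the arms to be compared by any rule, and ask what the index must then retain about an arm. The answer is given in terms of the arm's *ladder*, the tree of successive record lows of its Gittins index. Every optimal index must distinguish two countable-state arms with different ladders, once the constant switching cost is positive and small enough. Conversely, for finite arms without ties in the Gittins index, and small costs, the ladder suffices. For deteriorating arms the ladder is the entire reward tree, including the timing of information. Among Bernoulli arms with full-support priors it determines the prior.

**Keywords:** bandit problems, switching costs, Gittins index, sufficient statistics, timing of information.

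## 1 Introduction

The theorem of Gittins and Jones (1974) makes two assertions about a discounted bandit problem with independent arms. The first is that each arm can be replaced by a short summary, computed without looking at the other arms. The second is that the summaries can be ranked, with the best one played first. Banks and Sundaram (1994) showed that the two assertions cannot both survive a switching cost, even one that is the same for all arms. Their proof is directed at the ranking. It leaves open the possibility that a few numbers per arm, or a function, would be enough if they were compared in a more elaborate way.

This paper asks how far their impossibility result can be pushed. We call any function of an arm's characteristics, state, and status (in use or idle) a *general index*. Its values may lie in any set, and no order or continuity is imposed. It is *optimal* if some rule can read an optimal choice from the list of index values. A complete description of the arm is an optimal general index, so the question is which arms may share a value.

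The answer involves an object that we call the *ladder*. Play an arm until its Gittins index first falls below its current level, then until it falls below the new level, and so on. The ladder is the tree of these record lows, with each branch weighted by its discounted probability. For arms with countably many states and bounded rewards, we prove the following.

* **The ladder is necessary** (Theorem 1). If two arms have different ladders, then for every sufficiently small positive switching cost there is a finite rival arm against which they call for opposite decisions. No optimal index can then give them the same value.
* **Without ties, it is sufficient** (Theorems 2 and 3). For finite arms in which no state leads to another with the same Gittins index, and costs below an explicit bound, two arms can share an index value if and only if their ladders agree. Such arms are interchangeable against any number of arbitrary rivals.

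In familiar cases the first result leaves nothing to discard. If rewards can only fall, the current reward settles the choice when switching is free. With integer rewards, discount factor $\rho$, and any fixed cost $0<c<(1-\rho)^2/3$, an optimal index must encode the whole reward tree. Even the joint distribution of all future rewards is not enough. Likewise, any two Bernoulli arms with different full-support priors must be distinguished at all small positive costs. If costs may differ across arms, an optimal index must encode the full-support prior of every Bernoulli arm that is itself free to enter and leave.

Some restriction on the cost is needed, since at large costs one number again describes an idle arm (Proposition 1). We do not determine the coarsest optimal index at intermediate costs or for arms with ties.

Work since Banks and Sundaram has concentrated on what scalar indices can still achieve. Asawa and Teneketzis (1996) attach a continuation index and a switching index to each state, and Niño-Mora (2008) studies their computation and performance. Bergemann and Välimäki (2001) obtain index optimality when there is an unlimited supply of identical arms. Li and Liu (2021) give an index with a constant approximation factor in a related cost-minimization model.[1] We know of no earlier lower bound that applies to indices with arbitrary values, and of no earlier identification of the information that an optimal index needs.

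The idea behind the lower bound is as follows. When two arms have nearly equal Gittins indices, both will be played soon, and only the order is in question. The arm that goes second is the one in use at the next near-tie. Today's order therefore depends on the expected advantage of being in use tomorrow, and that advantage is truncated at the switching cost. A rival whose rewards follow the record lows of the arm under study thus makes the decision-maker compute nested, truncated expectations along its ladder. Small changes in the rival's rewards move the truncation points, and its random transitions average the results. We show that these operations recover the whole ladder.[2]

Section 2 describes the model, the ladder, and general indices. Section 3 proves necessity, and Section 4 sufficiency. Section 5 applies the results and treats large costs.

[1] Jun (2004) surveys the earlier literature.

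[2] The record lows of the Gittins index are central to the theory without switching costs; see Varaiya, Walrand and Buyukkoc (1985), Mandelbaum (1986), and Weber (1992). Trees of conditional distributions appear in Kreps and Porteus (1978) and Hoover and Keisler (1984). Bartl, Beiglböck and Pammer (2021) show that coarser descriptions fail to determine the values of general stopping problems. The idea of identifying Markov chains by tests is that of Larsen and Skou (1991), and Desharnais et al. (2004) build such tests from expectations and truncations. Here every test must be carried out by one rival arm under one constant switching cost, and only the optimal choice is observed.

## 2 Bandit Problems

### 2.1 The Framework

Fix a discount factor $\rho\in(0,1)$. An *arm* consists of a countable state space, a bounded reward function $r$, and transition probabilities $Q$. A *position* $x$ is an arm together with its current state. One of $n$ independent arms is played in each period. It pays $r(x)$ and moves according to $Q(\cdot|x)$, while the others stay as they are. Each change of arm costs $c>0$. The objective is expected discounted reward net of these costs.

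A state of the problem is a pair $(\mathbf x,j)$, where $\mathbf x=(x_1,\dots,x_n)$ lists the positions and $j$ is the arm in use. The value $V$ is the unique bounded solution of $V=\max_i L_iV$, where

$$L_iV(\mathbf x,j)=r(x_i)-c\,\mathbf 1\{i\ne j\}+\rho\sum_y Q(y|x_i)\,V(\mathbf x_{-i},y,i).\tag{2.1}$$

An arm attaining the maximum is an *optimal choice*. We write $V^0$ and $L_i^0$ for the corresponding objects when $c=0$. There is at most one switch per period, so

$$V^0-\frac{c}{1-\rho}\le V\le V^0 .\tag{2.2}$$

Throughout, we put

$$\delta=\frac{c}{(1-\rho)^3}.$$

### 2.2 The Gittins Index and Its Ladder

Let $\mu(x)$ be the Gittins index, measured as the smallest terminal payment for which it is optimal to give up the arm at once. Let $X_0=x,X_1,\dots$ be the states of the arm under repeated play, and put

$$\tau=\inf\{k\ge1:\mu(X_k)<\mu(x)\}.$$

We use two standard facts (Gittins, Glazebrook and Weber, 2011, Chapter 2). First, when $c=0$ it is optimal always to play an arm of largest index. Second, every stopping time $\sigma$, finite or not, satisfies

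$$E\sum_{k<\sigma}\rho^k r(X_k)\le(1-E\rho^\sigma)\,\mu(x),\quad\text{with equality for }\sigma=\tau.\tag{2.3}$$

Define

$$P(x,y)=E\big[\rho^\tau\mathbf 1\{\tau<\infty,\ X_\tau=y\}\big],\qquad \beta(x)=\sum_yP(x,y)\le\rho .$$

Let $\Lambda_0(x)=\mu(x)$. Let $\Lambda_{k+1}(x)$ be the pair consisting of $\Lambda_k(x)$ and the image of the measure $P(x,\cdot)$ under $\Lambda_k$. The *ladder* of $x$ is the sequence $\Lambda(x)=(\Lambda_k(x))_{k\ge0}$.

We compare two arms at a time, and write $Y$ for the disjoint union of their state spaces. The ladder has two properties.

**(L1)** If $\Lambda(x)=\Lambda(x')$, then $\mu(x)=\mu(x')$ and $P(x,C)=P(x',C)$ for every level set $C\subseteq Y$ of $\Lambda$.

**(L2)** Suppose that, under some equivalence relation on $Y$, equivalent states have the same $\mu$ and give the same $P$-mass to every class. Then equivalent states have the same ladder.

Property (L1) holds because $C$ is a decreasing intersection of level sets of the $\Lambda_k$. Property (L2) follows by induction on $k$.

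An arm is *deteriorating* if each state either is absorbing or leads only to states with strictly lower reward. For such an arm $\mu=r/(1-\rho)$. An arm is *tie-free* if no state can reach a different state with the same Gittins index. Deteriorating arms are tie-free, and so are generic finite arms.[3]

[3] Fix $Q$, and suppose $\mu(x)=\mu(y)$ with $x\neq y$. Equality in (2.3) also holds for the first $k\ge1$ with $\mu(X_k)\le\mu(x)$. This expresses $\mu(x)$ as a linear form in $r$ that does not involve $r(y)$, and $\mu(y)$ as one that does. There are finitely many such forms, so $r$ lies in a finite union of hyperplanes.

### 2.3 General Indices

A natural response to the failure of a scalar index is to report more about each arm, such as its value against every terminal payment, or even the law of its whole reward sequence. The following example shows that neither is enough.

> **Example 1:** Let $\rho=1/2$ and $c=1$. Two arms, *early* and *late*, each pay 300, then 200, and then either 100 forever or 0 forever, with equal probabilities. The early arm reveals its final reward after its first play, and the late arm after its second. Let arm 1 be either of these. Let arm 2, which is in use, pay 297.53, then 198, then 50 forever.
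>
> By Claim 1 below, play proceeds in stages: both first rewards, then both second rewards, then the better final reward forever. Let $D$ be the advantage of having arm 1 rather than arm 2 in use at the start of a stage. In the last stage $D=1$ or $-1$, according as arm 1 pays 100 or 0.
>
> Consider an earlier stage in which the arms pay $a$ and $b$. Before any charge due at once, starting with arm 1 is better than starting with arm 2 by $\Gamma=(a-b)/2-E[D']/4$, where $D'$ is the advantage at the next stage. Then $D$ is $\Gamma$ truncated to $[-1,1]$.
>
> In the second stage the late arm has $D=1$. The early arm has $\Gamma=3/4$ or $5/4$, so $E[D]=7/8$. In the first stage, therefore, $\Gamma=0.985$ for the late arm and $\Gamma=1.01625$ for the early arm. Since a switch costs 1, it is uniquely optimal to switch to the early arm, and uniquely optimal not to switch to the late one.

To cover all such proposals at once, we adopt the following notion.

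**Definition:** *A general index is a function $\lambda(x,s)$, with values in an arbitrary set, of a position $x$ and a status $s$, where $s=1$ for the arm in use and $s=0$ for an idle arm. It is optimal at cost $c$ if there is a rule that, given only $j$ and the values $\lambda(x_1,s_1),\dots,\lambda(x_n,s_n)$, selects an optimal choice at every state $(\mathbf x,j)$ of every bandit with switching cost $c$.*

Both the index and the rule may depend on $c$ and $\rho$. Banks and Sundaram consider real values and the rule that selects the largest. As in their proofs, any arm may be in use at the outset.

Say that $x$ and $x'$ *conflict at status $s$* if there is a rival position $z$ such that the two-armed bandits $(x,z)$ and $(x',z)$, with the first arm in status $s$, have unique and different optimal choices. Every optimal general index then has $\lambda(x,s)\ne\lambda(x',s)$. This would remain so if the rule were shown the rival in full.

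## 3 The Necessity of the Ladder

Two arms *have gap $g>0$* if any two distinct values of $\mu$ on $Y$ differ by at least $g$. Any two finite arms have some gap.

**Theorem 1** *Let $x$ and $x'$ be positions with $\Lambda(x)\ne\Lambda(x')$. There is $c_0>0$ such that, for every $c\in(0,c_0)$, they conflict at status $0$, with a finite deteriorating rival. If the two arms have gap $g$, one may take $c_0=(1-\rho)^3g/3$.*

We first establish two properties of optimal play by interchange arguments. We then construct a family of rivals and compute the decisions they induce. Finally, we show that these decisions identify the ladder.

### 3.1 Two Properties of Optimal Play

**Claim 1** *In any bandit, if $\mu(x_i)<\max_k\mu(x_k)-\delta$, then arm $i$ is not an optimal choice, whichever arm is in use.*

**Proof:** Let arm $k$ have the largest index, $m$, and suppose first that switching is free. Among strategies that begin with arm $i$, the following is best. Play $i$ until the first time $\sigma\ge1$ at which its index is below $m$. Then play $k$ until its time $\tau$, and continue optimally.

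Let $R_i$ and $R_k$ be the expected discounted rewards of these two blocks, each discounted to its own start. Let $a=E\rho^\sigma$ and $b=E\rho^\tau$. Reversing the blocks leaves the continuation unchanged. By (2.3), it gains

$$(1-a)R_k-(1-b)R_i\ \ge\ (1-a)(1-b)\big(m-\mu(x_i)\big)\ >\ (1-\rho)^2\delta=\frac c{1-\rho}.$$

Hence, by (2.2), $L_iV\le L_i^0V^0<V^0-c/(1-\rho)\le V$. ◇

The next property is a weak form of a rule for staying that goes back to Asawa and Teneketzis (1996). We include a proof for completeness.

**Claim 2** *In a two-armed bandit $(x,z)$ with arm 1 in use and $\mu(x)\ge\mu(z)$, arm 1 is an optimal choice.*

**Proof:** Subtract $(1-\rho)\mu(x)$ from all rewards, so that $\mu(x)=0\ge\mu(z)$. Draw in advance the independent paths $(X_k)$ and $(Z_k)$ of the two arms, and number each arm's plays from zero.

Let $\pi$ be an optimal stationary strategy. Let $\pi'$ first play arm 1 $\tau$ times, and then make the plays of $\pi$ in order, omitting the first $\tau$ plays of arm 1. This is a strategy, since the outcomes of the omitted plays have already been observed. It suffices to show that $\pi'$ is at least as good as $\pi$.

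Consider costs first. If $\tau=\infty$, then $\pi'$ never switches. Otherwise, let $T\le\infty$ be the date of play number $\tau$ of arm 1. This date is the same under both strategies, and they agree from then on. If $\pi$ does not use arm 2 before $T$, they agree throughout. If it does, then up to date $T$ the strategy $\pi'$ switches to arm 2 once, no earlier than $\pi$ first does. If $T<\infty$, it switches back once, at $T$, by which date $\pi$ has also switched back. So on every path $\pi'$ has no larger discounted cost.

Now consider rewards. Let $a_k$ be the number of plays of arm 1 that $\pi$ makes before play $k$ of arm 2, with $a_k=\infty$ if that play never occurs. Define $b_k$ in the same way with the arms exchanged. The expected gain from $\pi'$ is

$$E\sum_{k<\tau}(1-\rho^{b_k})\,\rho^kr(X_k)\;-\;E\sum_{k\ge0}(\rho^{a_k}-\rho^\tau)^+\rho^kr(Z_k).\tag{3.1}$$

Given the whole path $Z$, the weights $1-\rho^{b_k}$ are nondecreasing, lie in $[0,1]$, and are adapted to $X$. Write each weight $w$ as $\int_0^1\mathbf 1\{w>v\}\,dv$. The first sum becomes an average of sums over $\sigma\le k<\tau$, with $\sigma$ a stopping time. Each of these has nonnegative expectation, by (2.3) applied to $\tau$ and to $\sigma\wedge\tau$.

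Given the whole path $X$, the weights in the second sum are nonincreasing and adapted to $Z$. That sum is therefore an average of sums over $k<\sigma$, each with nonpositive expectation by (2.3). Thus (3.1) is nonnegative. ◇

### 3.2 Test Arms

Fix the two arms of Theorem 1. If no gap is assumed, put $g=1$ in the next definition.

We define *tests* recursively. The terminal test $z_0$ has *level* $\ell_0=\inf_Y\mu-g$. Every other test is a triple $z=(\ell,\theta,q)$, where

* its level $\ell$ is a value taken by $\mu$ on $Y$;
* $0\le\theta\le 2/(1-\rho)$; and
* $q$ is a finitely supported distribution on previously constructed tests of level below $\ell$.

We call such a $q$ *admissible for $\ell$*.

Given $c$, each test is a position of a finite arm. The test $z_0$ is absorbing and pays $(1-\rho)\ell_0$. The test $(\ell,\theta,q)$ pays $(1-\rho)\ell-c\theta$ and moves to a test drawn from $q$. This arm is deteriorating for small $c$, and then

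$$\mu(z)=\ell-\frac{c\theta}{1-\rho}\in[\ell-2\delta,\ \ell].\tag{3.2}$$

If the arms have gap $g>3\delta$, this holds for every test.

Consider the bandit whose arm 1 is at $y\in Y$ and whose arm 2 is the test $z$. Let

$$A(y,z)=L_1V(y,z,1),\qquad B(y,z)=L_2V(y,z,2)$$

be the worths of playing each arm now, before any charge due at once. Then $V(y,z,1)=\max\{A,B-c\}$ and $V(y,z,2)=\max\{B,A-c\}$. Put

$$w^c_z(y)=\frac{B-A+c}{c},\qquad u^c_z(y)=\frac{V(y,z,2)-V(y,z,1)+c}{c}.$$

Thus $u_z^c$ is $w_z^c$ truncated to $[0,2]$. With arm 2 in use, staying is uniquely optimal if $w_z^c>0$, and switching is uniquely optimal if $w_z^c<0$.

The limits of these quantities as $c\downarrow0$ are given by a recursion. Put $u_{z_0}=0$. For $z=(\ell,\theta,q)$, put $h_q=\sum_{z'}q(z')u_{z'}$ and

$$\kappa_q(y)=\frac{1-\rho+(1+\rho)\beta(y)-\rho\sum_{y'}P(y,y')h_q(y')}{1-\beta(y)},\tag{3.3}$$

$$u_z(y)=\begin{cases}0&\text{if }\mu(y)>\ell,\\ (1-\beta(y))\,\big(\kappa_q(y)-\theta\big)^+&\text{if }\mu(y)=\ell,\\ 2&\text{if }\mu(y)<\ell.\end{cases}\tag{3.4}$$

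If $0\le h_q\le2$, the numerator in (3.3) lies between $1-\rho$ and $1+\rho^2$. By induction, $0\le u_z\le 2$ and $0<\kappa_q<2/(1-\rho)$.

**Claim 3** *For every test $z$ and every $y\in Y$, $u^c_z(y)\to u_z(y)$ as $c\downarrow0$. If $z=(\ell,\theta,q)$ and $\mu(y)=\ell$, then*

$$w^c_z(y)\to(1-\beta(y))\big(\kappa_q(y)-\theta\big).$$

*If the arms have gap $g>3\delta$, both limits hold as equalities.*

**Proof:** We use induction on the construction of $z$. Suppose that $\mu(y)$ differs from the level of $z$, as it always does for $z_0$. For small $c$, Claim 1 and (3.2) show that the arm with the higher index is the only optimal choice. Hence $u_z^c(y)$ is $0$ or $2$, as in (3.4). A gap $g>3\delta$ is enough for this step.

Now let $\mu(y)=\ell$, and write $\beta=\beta(y)$ and $m=\mu(z)\le\ell$. With arm 1 in use, Claim 2 applies at every state visited before $\tau$. By (2.3),

$$A(y,z)=(1-\beta)\ell+\sum_{y'}P(y,y')V(y',z,1).\tag{3.5}$$

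Put $\varepsilon(y')=(2-w_z^c(y'))^+$. Then $V(y',z,1)=B(y',z)-c+c\,\varepsilon(y')$, that is,

$$V(y',z,1)=(1-\rho)m-c+\rho\sum_{z'}q(z')V(y',z',2)+c\,\varepsilon(y').\tag{3.6}$$

Every successor $z'$ of $z$ has $\mu(z')<\ell-\delta$ when $c$ is small, or when the arms have gap $g>3\delta$. By Claim 1, a play of arm 2 is then followed by a switch to arm 1, which is played until $\tau$. So

$$B(y,z)=(1-\rho)m+\rho\Big[(1-\beta)\ell-c+\sum_{y',z'}P(y,y')q(z')V(y',z',1)\Big].\tag{3.7}$$

Substitute (3.6) into (3.5), subtract the result from (3.7), and use $(1-\rho)(\ell-m)=c\theta$. This gives

$$\begin{aligned}w^c_z(y)={}&1-\rho+(1+\rho)\beta-(1-\beta)\theta\\&-\rho\sum_{y',z'}P(y,y')q(z')u^c_{z'}(y')-\sum_{y'}P(y,y')\varepsilon(y').\end{aligned}\tag{3.8}$$

It remains to control the last sum. Each $y'$ with $P(y,y')>0$ has $\mu(y')<\ell$. By Claim 1, $\varepsilon(y')=0$ as soon as $\mu(y')<\ell-3\delta$. For each $y'$ this happens when $c$ is small. If the arms have gap $g>3\delta$, it happens for all such $y'$.

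We also need a uniform bound. Raising the current reward of $z$ by $c\theta$ raises its index to $\ell$, and so makes it an optimal choice against $y'$ when switching is free. This change raises $L^0_2V^0$ by exactly $c\theta$ and does not lower $V^0$. Therefore $V^0(y',z)\le L_2^0V^0(y',z)+c\theta$. By (2.2),

$$A(y',z)-B(y',z)\le c\theta+\frac c{1-\rho},\qquad\text{so}\qquad 0\le\varepsilon(y')\le1+\theta+\frac1{1-\rho}.$$

The induction hypothesis and dominated convergence in (3.8) now give the stated limit of $w_z^c(y)$, with equality in the case of a gap. This limit is less than 2, so truncating it to $[0,2]$ gives (3.4). ◇

### 3.3 Recovering the Ladder

Write $y\approx y'$ if $\mu(y)=\mu(y')$ and $\kappa_q(y)=\kappa_q(y')$ for every $q$ admissible for that common level. When $q$ is concentrated on $z_0$, the quantity $\kappa_q$ is a strictly increasing function of $\beta$. Hence $\beta$ is constant on each class of $\approx$.

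**Claim 4** *Let $\nu$ be an absolutely summable function on $\{y\in Y:\mu(y)<\ell\}$. Suppose that $\sum_y\nu(y)u_z(y)=0$ for every test $z$ of level below $\ell$. Then $\nu(C)=0$ for every class $C$ of $\approx$ in this set.*

**Proof:** Fix $y_0\in C$, and let $\ell'=\mu(y_0)<\ell$. Let $q$ be admissible for $\ell'$, and apply the hypothesis to the tests $(\ell',\theta,q)$. By (3.4), only the states of index $\ell'$ contribute terms that depend on $\theta$. So

$$\sum_{y:\,\mu(y)=\ell'}\nu(y)(1-\beta(y))\big(\kappa_q(y)-\theta\big)^+$$

is constant on $0\le\theta\le2/(1-\rho)$. Its terms have summable Lipschitz constants, so one-sided derivatives may be taken term by term. Comparing the two derivatives at the interior point $\theta=\kappa_q(y_0)$ gives

$$\sum_{y:\ \mu(y)=\ell',\ \kappa_q(y)=\kappa_q(y_0)}\nu(y)(1-\beta(y))=0.\tag{3.9}$$

Let $H$ be the set of states of index $\ell'$ outside $C$, and let $K\subseteq H$ be finite. For each $y\in K$, some admissible $q_y$ has $\kappa_{q_y}(y)\ne\kappa_{q_y}(y_0)$. On the simplex of mixtures of these distributions, each difference $\kappa_q(y)-\kappa_q(y_0)$ is affine and not identically zero. Hence there is an admissible $q$ at which none of the differences vanishes.

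For this $q$, the sum in (3.9) includes all of $C$ and none of $K$. Since $\beta$ is constant on $C$ and at most $\rho$,

$$(1-\rho)\,|\nu(C)|\le\sum_{y\in H\setminus K}|\nu(y)|.$$

Letting $K$ increase to $H$ proves the claim. ◇

**Claim 5** *If $y\approx y'$, then $\Lambda(y)=\Lambda(y')$.*

**Proof:** Let $\ell$ be the common index. We have $\beta(y)=\beta(y')$. Taking $q$ concentrated on a single test in (3.3) then shows that $\nu=P(y,\cdot)-P(y',\cdot)$ satisfies the hypothesis of Claim 4. So $P(y,C)=P(y',C)$ for every class $C$, and (L2) applies. ◇

**Proof of Theorem 1:** Suppose first that $\mu(x)\ne\mu(x')$. Take as the rival a constant arm whose index is midway between these values. By Claim 1, the positions conflict at both statuses once $2\delta<|\mu(x)-\mu(x')|$.

Suppose instead that $\mu(x)=\mu(x')=\ell$. By Claim 5, some admissible $q$ has $\kappa_q(x)\ne\kappa_q(x')$. Choose $\theta$ strictly between these numbers, and let $z=(\ell,\theta,q)$. By Claim 3, $w^c_z(x)$ and $w^c_z(x')$ have strictly opposite signs for all small $c$. With $z$ in use, it is therefore uniquely optimal to switch to one of the two positions, and uniquely optimal not to switch to the other.

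If the arms have gap $g$, both cases need only $3\delta<g$. This is the stated bound on $c$. ◇

## 4 The Sufficiency of the Ladder

We now show that the lower bound cannot be improved for tie-free arms with a gap. Call an arm *$c$-regular* if, whenever a state $y\ne x$ can be reached from $x$, the index $\mu(y)$ lies outside $[\mu(x),\mu(x)+2\delta]$. A deteriorating arm is $c$-regular for every $c$, and a finite tie-free arm is $c$-regular for all small $c$.

**Theorem 2** *Let $x$ and $x'$ be positions of $c$-regular arms with $\Lambda(x)=\Lambda(x')$. In any bandit with switching cost $c$, replacing $x$ by $x'$ changes neither the value nor the set of optimal choices.*

**Proof:** Let arm 1 range over $Y$, and let $\mathbf z$ list the positions of the other arms. Define

$$MV(y,\mathbf z,j)=-c\,\mathbf 1\{j\ne1\}+(1-\beta(y))\mu(y)+\sum_{y'}P(y,y')V(y',\mathbf z,1).$$

This is the worth of playing arm 1 until $\tau$ and optimally afterwards, so $MV\le L_1V\le V$.

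Suppose that arm 1 is an optimal choice at $(y,\mathbf z,j)$. It is then also optimal at $(y,\mathbf z,1)$, because putting it in use weakly raises $L_1V$ and weakly lowers every other $L_iV$. By Claim 1, no rival has index above $\mu(y)+\delta$. Any state $y'\ne y$ visited before $\tau$ has $\mu(y')\ge\mu(y)$, and hence $\mu(y')>\mu(y)+2\delta$. By Claim 1 again, arm 1 is optimal at $(y',\mathbf z,1)$. It is therefore optimal to continue until $\tau$, and $MV=V$ at $(y,\mathbf z,j)$.

We have shown that arm 1 is an optimal choice exactly when $MV=V$, and that

$$V=\max\{MV,\,L_2V,\dots,L_nV\}.\tag{4.1}$$

The right side of (4.1) defines a contraction of modulus $\rho$ on bounded functions. By (L1), it preserves the closed set of functions that depend on $y$ only through $\Lambda(y)$. So $V$ belongs to this set, and so does each term on the right of (4.1). The value and the set of maximizing terms thus depend on $y$ only through $\Lambda(y)$. ◇

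**Theorem 3** *Let $x$ and $x'$ be positions of tie-free arms with gap $g$, let $0<c<(1-\rho)^3g/3$, and let $s\in\{0,1\}$. There is a general index that is optimal at cost $c$ and has $\lambda(x,s)=\lambda(x',s)$ if and only if $\Lambda(x)=\Lambda(x')$.*

**Proof:** Both arms are $c$-regular. Consider the index that reports the ladder of every $c$-regular arm and the full description of every other arm. Applying Theorem 2 to one arm at a time shows that its values, together with $j$, determine the optimal choices. This proves the "if" part. For $s=0$, the "only if" part is Theorem 1.

It remains to show that positions with different ladders conflict at status 1. The case $\mu(x)\ne\mu(x')$ was covered in the proof of Theorem 1, so let both indices equal $\ell$.

Take a rival $z=(\ell,\theta,q)$ with $q$ admissible, but now with $\theta<0$. This arm is still deteriorating. For $y\in\{x,x'\}$, the right side of (3.5) is $MV(y,z,1)$. Equations (3.6) and (3.7) remain valid, with $\varepsilon=0$. The calculation leading to (3.8) therefore gives

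$$B(y,z)-MV(y,z,1)+c=c\,(1-\beta(y))\big(\kappa_q(y)-\theta\big).$$

By (4.1), the choice with arm 1 in use is made by comparing $MV$ with $B-c$. Staying is thus uniquely optimal when $\theta$ is above, and leaving when $\theta$ is below, the negative number

$$\theta_q(y)=\kappa_q(y)-\frac2{1-\beta(y)}=-(1+\rho)-\rho\sum_{y'}\frac{P(y,y')}{1-\beta(y)}\,h_q(y').$$

If $x$ and $x'$ do not conflict at status 1, then $\theta_q(x)=\theta_q(x')$ for all admissible $q$. Claim 4 then applies to

$$\nu=\frac{P(x,\cdot)}{1-\beta(x)}-\frac{P(x',\cdot)}{1-\beta(x')}.$$

Summing over classes gives $\beta(x)/(1-\beta(x))=\beta(x')/(1-\beta(x'))$, so $\beta(x)=\beta(x')$. It follows that $\kappa_q(x)=\kappa_q(x')$ for all admissible $q$. By Claim 5, the ladders agree. ◇

## 5 What an Optimal Index Must Contain

### 5.1 Deteriorating Arms

Define the *reward tree* of a position in the same way as its ladder, with $r$ and $Q$ in place of $\mu$ and $P$. It records the rewards, their probabilities, and what is known about them after each play. It forgets only the names of states and the duplication of identical branches.

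**Corollary 1** *Fix $0<c<(1-\rho)^2/3$ and a status $s$. Two positions of deteriorating arms with integer rewards can share a value of an optimal general index if and only if they have the same reward tree.*

**Proof:** The arms are tie-free and have gap $1/(1-\rho)$. We have $\mu=r/(1-\rho)$, with $P=\rho Q$ at non-absorbing states and $P=0$ at absorbing ones. The ladder and the reward tree each reveal whether a state is absorbing. By (L1), (L2), and their analogues for $(r,Q)$, ladders agree exactly when reward trees agree. Now apply Theorem 3. ◇

### 5.2 Bernoulli Arms

A *Bernoulli arm* pays 1 with an unknown probability $\omega$ and 0 otherwise. Its state is the current belief $\pi$ about $\omega$, and its expected reward is the mean $p(\pi)$. Write $S\pi$ and $F\pi$ for the posteriors after a success and a failure. If $\pi$ has full support on $[0,1]$, so do its posteriors, and it is well known that[4]

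$$\mu(F\pi)<\mu(\pi)<\mu(S\pi).\tag{5.1}$$

**Corollary 2** *Bernoulli arms with different full-support priors have different ladders. Hence they conflict at status $0$ for all sufficiently small $c>0$.*

**Proof:** Suppose that $\Lambda(\pi)=\Lambda(\pi')$. The worth of playing the arm forever is

$$\frac{p(\pi)}{1-\rho}=\sum_{k\ge0}P^k\big[(1-\beta)\mu\big](\pi).$$

By (L1), the right side depends only on the ladder. So the priors have a common mean $p$.

Suppose first that $p\le1/2$. By (5.1), both $P(\pi,F\pi)$ and $P(\pi',F\pi')$ are at least $\rho(1-p)\ge\rho/2$. Also $\beta(\pi)<\rho$, because $\tau\ge2$ after an initial success. If $F\pi$ and $F\pi'$ had different ladders, (L1) would give two disjoint sets, each of mass at least $\rho/2$ under $P(\pi,\cdot)$. This is impossible, so $\Lambda(F\pi)=\Lambda(F\pi')$.

A failure lowers the mean, so the argument can be repeated. It gives $p(F^k\pi)=p(F^k\pi')$ for all $k$. Since

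$$\int(1-\omega)^k\,d\pi=\prod_{i<k}\big(1-p(F^i\pi)\big),$$

the priors have the same moments, and $\pi=\pi'$.

In general, full support allows us to choose $k$ so that $F^k\pi$ and $F^k\pi'$ both have mean at most $1/2$. The state $F^k\pi$ is reached from $\pi$ in $k$ steps of $P$. By (L1), some state $S^aF^b\pi'$ reached from $\pi'$ in $k$ steps of $P$ has the same ladder. Each step ends with a failure, so $b\ge k$. The case already proved gives $F^k\pi=S^aF^b\pi'$. Symmetrically, $F^k\pi'=S^{a'}F^{b'}\pi$ with $b'\ge k$.

These two identities imply that $\omega^{a+a'}(1-\omega)^{b+b'-2k}$ is $\pi$-almost everywhere constant on $(0,1)$. By full support, $a=a'=0$ and $b=b'=k$. Thus $\pi$ and $\pi'$ are proportional on $[0,1)$. They give the same integral to $1-\omega$, so they are equal. ◇

[4] Let $v(\pi)$ be the value with terminal payment $m$, and let $G(\pi)=p(\pi)+\rho[p(\pi)v(S\pi)+(1-p(\pi))v(F\pi)]$ be the value of continuing. Since $SF\pi=FS\pi$ and $p(F\pi)<p(\pi)<p(S\pi)$, value iteration gives $v(F\pi)\le v(\pi)\le v(S\pi)$, and then $G(F\pi)<G(\pi)<G(S\pi)$. The index is the root of $G-m$, which is strictly decreasing in $m$.

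### 5.3 Arm-Specific Costs

In the main model of Banks and Sundaram, each arm has its own entry and exit costs, and a single index must serve for all bandits. Their device for converting exit costs into entry costs gives a version of Theorem 1 for this model in which no bound on costs appears.

**Corollary 3** *Let $\lambda$ be a general index that is optimal for all bandits with nonnegative arm-specific costs. If $x$ and $x'$ have zero entry and exit costs and $\lambda(x,0)=\lambda(x',0)$, then $\Lambda(x)=\Lambda(x')$. In particular, among such arms, $\lambda(\cdot,0)$ distinguishes all Bernoulli arms with different full-support priors.*

**Proof:** Suppose that the ladders differ, and take a cost $c$ and a rival from Theorem 1. Modify both bandits as follows. Make arm 1 free to enter, charge $2c$ for entering arm 2, and raise all rewards of arm 2 by $(1-\rho)c$.

A spell on arm 2 that is entered at date $a$ and left at date $b\le\infty$ now has net cost

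$$2c\rho^a-c(\rho^a-\rho^b)=c\rho^a+c\rho^b,$$

which is what it cost before. The initial spell, which may have length zero, costs $c$ less than before. The worth of every strategy thus changes by the same constant, and the conflict persists. ◇

### 5.4 Large Costs

With a constant switching cost, the bound $c<c_0$ in Theorem 1 cannot be removed. Let $U(x)$ be the worth of playing an arm forever.

**Proposition 1** *For each $c>0$ there is an optimal general index with $\lambda(x,0)=U(x)$ on every arm for which $\eta:=(\sup r-\inf r)/(1-\rho)<c/2$.*

**Proof:** Let arm 1 be such an arm, and put $a=\inf r/(1-\rho)$. Fix the other positions $\mathbf z$, and let

$$R(y)=\max_{i\ne1}L_iV(y,\mathbf z,1)$$

be the worth of leaving arm 1 at $y$. Comparison with the constant arms paying $\inf r$ and $\sup r$ shows that $R$ varies by at most $\eta$.

Suppose that switching to arm 1 is optimal at $(x,\mathbf z,j)$, where $j\ne1$. Then

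$$R(x)+c\le L_1V(x,\mathbf z,1)\le\max\{a+\eta,\ R(x)+\eta\}.$$

Since $c>\eta$, we have $R(x)\le a+\eta-c$. Hence $R(y)\le a+2\eta-c<a$ for every $y$, and arm 1 is never left again.

At states where arm 1 is idle, it follows that

$$V=\max\{U(x)-c,\,L_2V,\dots,L_nV\},$$

with arm 1 optimal exactly when the first term attains the maximum. This equation refers only to states where arm 1 is idle, and it has a unique bounded solution. The solution depends on $x$ only through $U(x)$. The index that reports $U$ for such idle arms, and the full description otherwise, is therefore optimal. ◇

Thus an idle arm that is finite and tie-free can be summarized by one number when switching is free, and by one number when switching is expensive enough. When switching is cheap but not free, its whole ladder is needed.
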